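# A critical dimension for the stability of the nonlinear filter with deterministic chaotic dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear filter of a deterministic chaotic signal, observed in Gaussian noise of fixed size, when the filter is started from a singular law, such as a measure on a curve or a Cantor set. We assume $C^2$ dynamics with a trapping region, a Bernoulli invariant measure whose typical orbits attract Lebesgue-typical orbits exponentially, and a Lipschitz observation function that identifies typical orbits. We prove that there is a critical dimension $\kappa$: a random affine copy of an Ahlfors $s$-regular prior is forgotten, in a time-averaged mean sense, if and only if $s\ge\kappa$. It lies between the number of largest and the number of smallest positive Lyapunov exponents, counted fractionally, that add up to the information rate $I$ of the observations. For the classical Lorenz 63 attractor with its first coordinate observed continuously, $\kappa=I/\lambda_1$. We also treat irreducible hyperbolic toral automorphisms whose expanding eigenvalues are real with distinct moduli, with observations that separate all orbits. There $\kappa$ is given by the largest exponents, it is below the unstable dimension at every noise level, and above it the filters merge almost surely.

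*Keywords:* Data assimilation; Nonlinear filtering; Singular priors; Lyapunov exponents; Filter stability.

*2020 Mathematics Subject Classification:* Primary 60G35, 93E11; Secondary 37C45, 37D45.

## 1. Introduction

Data assimilation, in its Bayesian form, asks for the conditional distribution of the present state of a system given noisy observations of its past. This distribution, the *filter*, is computed recursively from a prior for the initial state. The correct prior is rarely known, so one wants the filter to be *stable*: two filters that receive the same observations should agree at large times.

Geophysical models are usually deterministic, chaotic and high dimensional. Their priors are usually degenerate, because an ensemble spans only a few directions. Deterministic dynamics never smooths out such a prior. A filter started on a curve stays on the images of that curve, and almost surely the true state never lies on them. This paper asks how large a prior must be for the filter to forget it nonetheless.

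### 1.1. A summary of previous results

Reddy and Apte [23], building on Cérou [8], prove stability for deterministic signals and equivalent priors. They show that the smoother, which is the conditional law of the initial state, concentrates at the true point. They require a signal-to-noise ratio that tends to infinity and a uniform separation of orbits. They ask for nonlinear counterparts of the finer results known for linear models.

At fixed noise, van Handel [26] proves stability of observable models on compact spaces when the true law of the observations is absolutely continuous with respect to the wrong one. This holds when the priors are so related; see also [9]. Exponential stability for regular positive densities is known for expanding maps [7] and for uniformly hyperbolic diffeomorphisms [20]. These results do not determine which low dimensional priors are forgotten.

For linear models this question is treated by Bocquet et al. [5]. Under observability conditions, the Kalman covariance forgets a degenerate initial value whose range projects onto the whole unstable-neutral subspace. The rank must then be at least the number of nonnegative Lyapunov exponents. We know of no earlier nonlinear counterpart of this condition.

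### 1.2. Main contributions

Let $\lambda_1\ge\dots\ge\lambda_u>0$ be the positive Lyapunov exponents, and let $I$ be the mutual information per unit time between signal and observations. Let $\underline\kappa$ be the number of exponents, counted fractionally from the largest, that add up to $I$. Let $\overline\kappa$ be the same number counted from the smallest. Under Assumptions 2.1–2.3, and with forgetting understood in the time-averaged sense of Section 2.2, we prove the following at every noise level.

1. There is $\kappa\in[\underline\kappa,\overline\kappa]$ such that a randomly placed $s$-regular prior is forgotten in the mean if and only if $s\ge\kappa$. For $s\ge\overline\kappa$, almost every placement is forgotten (Theorem 3.6 and Corollary 3.8).
2. No prior carried by a set of upper box dimension less than $\underline\kappa$ is forgotten (Theorem 3.7).
3. If the positive exponents are equal, then $\kappa=I/\lambda_1$. This covers the classical Lorenz 63 attractor with its first coordinate observed continuously (Section 6.2).
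4. For irreducible hyperbolic toral automorphisms whose expanding eigenvalues are real with distinct moduli, and observations that separate all orbits, $\kappa=\underline\kappa<u$. For $s>\kappa$ the filters merge almost surely, without time averaging (Theorem 5.1).

Thus the count of unstable and neutral directions in the linear theory is replaced by a comparison of volume growth with information. If the noise is large enough, almost every line segment is a sufficient prior, however many unstable directions there are.

Several ideas are borrowed. That a source can imitate the output of a channel when its entropy exceeds the mutual information is the resolvability principle of Han and Verdú [12]. A dimension threshold for the survival of a measure under random reweighting appears in Kahane's multiplicative chaos [14]. Our averaging over placements is the method of Marstrand, Kaufman and Mattila [19]. Section 5 adapts the entropy growth method of Hochman [13] and Rapaport [22] from self-affine measures to the smoother.

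### 1.3. Organization of the paper

Section 2 gives the continuous time setting and the assumptions. Section 3 proves the general theorems, and Section 4 carries them over to discrete time. Section 5 computes the critical dimension for toral automorphisms. Examples are in Section 6 and conclusions in Section 7.

## 2. Continuous time nonlinear smoother and filter

### 2.1. Setup

Let $X$ be $\mathbb R^p$ or the torus $\mathbb T^p$, with distance $d$ and balls $B_r(x)$. Let $\phi_t$ be the flow of a $C^2$ vector field, and put $f=\phi_1$. The signal stays in the closure of a bounded open set $U$ (Assumption 2.1). A *prior* is a probability measure on $\overline U$. We write $\mu_0$ for normalised Lebesgue measure on $U$, and call a prior $\mu$ *absolutely continuous* if $\mu\ll\mu_0$.

The observations are
$$Y_t=\int_0^t h(\phi_{t'}x_0)\,dt'+\sigma W_t ,$$
where $h:\overline U\to\mathbb R^q$ is Lipschitz, $\sigma>0$ is fixed, and $W$ is a Brownian motion independent of $x_0$.

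When $x_0$ has law $\alpha$, let $\mathbb P^\alpha$ be the law of $(x_0,Y)$ and $\mathbb P^\alpha_t$ the law of $Y_{[0,t]}$, for $t\le\infty$. We write $\mathbb P^x$ when $\alpha=\delta_x$. Define
$$Z_t(x)=\exp\Big(\frac1{\sigma^2}\int_0^t h(\phi_{t'}x)\cdot dY_{t'}-\frac1{2\sigma^2}\int_0^t|h(\phi_{t'}x)|^2dt'\Big).$$
Then $\alpha(Z_t)$ is the density of $\mathbb P_t^\alpha$ with respect to the law $\mathbb Q$ of $\sigma W$. The filter started from $\alpha$ is
$$\pi_t^\alpha(g)=\frac{\alpha\big((g\circ\phi_t)Z_t\big)}{\alpha(Z_t)} .$$
The smoother $\pi^0_t$ is the conditional law of $x_0$ given $Y_{[0,t]}$ under $\mathbb P^{\mu_0}$. Let $D_t(\alpha,\beta)$ be the relative entropy of $\mathbb P_t^\alpha$ with respect to $\mathbb P_t^\beta$.

Cut the observations into blocks $y_j=(Y_{j+t}-Y_j)_{0\le t\le1}$, with the supremum norm. Integration by parts gives $\log Z_n(x)=\sum_{j<n}\ell(f^jx,y_j)$, where $\ell$ is continuous and
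$$|\ell(x,y)|\le C(1+\|y\|),\qquad |\ell(x,y)-\ell(x,y')|\le C\|y-y'\| .\tag{2.1}$$
In particular, $n^{-1}\log\alpha(Z_n)$ is bounded in $L^2(\mathbb P^\beta)$, uniformly in $\alpha,\beta,n$. By the Cameron–Martin theorem,
$$D_n(\delta_x,\delta_{x'})\le C\sum_{j<n}d(f^jx,f^jx')^2,\tag{2.2}$$
and $\mathbb P^x_\infty$ is equivalent to $\mathbb P^{x'}_\infty$ when the full series converges.

Constants $C$ may change from line to line and never depend on $n$. Constants implicit in $O(\epsilon)$ do not depend on $\epsilon$ either.

### 2.2. Stability of the filter

For $g\in C(\overline U)$, the error made by using $\beta$ when $\alpha$ is the true prior is
$$\Delta_T(\alpha,\beta;g)=\frac1T\int_0^T\mathbb E^\alpha\big|\pi^\alpha_t(g)-\pi_t^\beta(g)\big|\,dt .$$
A prior $\nu$ is *forgotten* if
$$\lim_{T\to\infty}\big[\Delta_T(\mu,\nu;g)+\Delta_T(\nu,\mu;g)\big]=0\tag{2.3}$$
for every $g\in C(\overline U)$ and every absolutely continuous $\mu$. So the two filters must merge whichever of the two priors is true.

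Let $0<s\le p$. A compactly supported probability measure $\nu$ on $\mathbb R^p$ is *$s$-regular* if
$$C^{-1}r^s\le\nu(B_r(w))\le Cr^s\qquad(w\in\operatorname{supp}\nu,\ 0<r\le1).$$
Such measures exist for every $s$. Examples are uniform measures on smooth discs and products of Cantor measures.

A *placement* of $\nu$ is a pair $\theta=(M,v)$, where $M$ is a $p\times p$ matrix with entries in $(-1,1)$, $v\in X$, and $v+M\operatorname{supp}\nu\subset U$. Let $\nu_\theta$ be the image of $\nu$ under $w\mapsto v+Mw$. The placements form a nonempty bounded open set, and $d\theta$ denotes the uniform probability on it. We say that $\nu$ is *forgotten in the mean* if (2.3) holds for $\nu_\theta$ with the bracket integrated against $d\theta$.

### 2.3. Main assumptions

**Assumption 2.1.** $U$ is nonempty, bounded and open, and $\phi_t(\overline U)\subset\overline U$ for $t\ge0$.

**Assumption 2.2.** There is an invariant probability $m$ on $\overline U$ such that $(f,m)$ is Bernoulli with positive entropy. There is a random pair $(x,x^*)$ such that $x$ has law $\mu_0$, the law of $x^*$ is absolutely continuous with respect to $m$, and
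$$\limsup_{n\to\infty}n^{-1}\log d(f^nx,f^nx^*)<0\quad\text{almost surely}.$$

**Assumption 2.3** (Observability). For $m$-almost every $x$, no other point of $\overline U$ has the same noiseless output $(h(\phi_tx))_{t\ge0}$.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the Lyapunov exponents of $m$, and let $u\ge1$ be the number of positive ones. Let $\Lambda$ be the piecewise linear function with $\Lambda(k)=\lambda_1^++\dots+\lambda_k^+$ at integers $0\le k\le p$. The *information rate* is
$$I=\lim_{n\to\infty}\frac1n\mathbb E^m\log\frac{Z_n(x_0)}{m(Z_n)}=\lim_{T\to\infty}\frac1{2\sigma^2T}\int_0^T\mathbb E^m\big|h(\phi_tx_0)-\pi_t^m(h)\big|^2dt .\tag{2.4}$$
The first limit exists by subadditivity, and the second equality is Duncan's formula [11]. We have $I\le\Lambda(u)$, as noted after Theorem 3.7. Define $\underline\kappa\le\overline\kappa$ in $[0,u]$ by
$$\Lambda(\underline\kappa)=I=\Lambda(u)-\Lambda(u-\overline\kappa).$$

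Let $\mathcal E_n^L(x)$ be the empirical measure of the points $f^{kL}x$ with $0\le kL<n$. Call $x$ *generic* if $\mathcal E_n^L(f^lx)\to m$ for all $L\ge1$ and $l\ge0$. Put
$$d_n(x,x')=\max_{0\le j\le n}d(f^jx,f^jx'),\qquad \chi=m(|h|^2)/2\sigma^2 .$$

**Lemma 2.4.** *Let $\mu$ be absolutely continuous. Then $\mu$-almost every point is generic, $\mathbb P_\infty^\mu\ll\mathbb P^m_\infty$, and $\mathbb P^\mu$-almost surely*
$$n^{-1}\log Z_n(x_0)\to\chi,\qquad n^{-1}\log\mu(Z_n)\to\chi-I .$$
*In particular $D_n(\mu,\mu_0)=o(n)$.*

*Proof.* All powers of $f$ are ergodic, so $x^*$ is generic, and hence so is $x$. By (2.2), $\mathbb P_\infty^x$ and $\mathbb P_\infty^{x^*}$ are equivalent, which gives $\mathbb P_\infty^\mu\ll\mathbb P^m_\infty$.

The first limit follows from genericity and the law of large numbers for martingales. The Shannon–McMillan–Breiman theorem for densities [3] gives $n^{-1}\log m(Z_n)\to\chi-I$ almost surely under $\mathbb P^m$, hence under $\mathbb P^\mu$. The ratio $\mu(Z_n)/m(Z_n)$ has a finite positive limit $\mathbb P^\mu$-almost surely, which gives the second limit. The last claim follows by uniform integrability. ∎

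The next two lemmas are versions of the covering argument of Douady and Oesterlé [10] and of Mañé's volume estimate [18].

**Lemma 2.5.** *Let $c\ge0$ and $\epsilon>0$. For every large $L$ there are $\rho_0>0$ and a weakly open neighbourhood $\mathcal N$ of $m$ such that the following holds for $n\ge1$ and $\rho\le\rho_0$. Suppose a Borel set $E\subset\overline U$ has diameter at most $\rho e^{-cn}$, and $\mathcal E^L_n(x)\in\mathcal N$ for all $x\in E$. Then $E$ splits into at most*
$$C\exp\Big(n\sum_i(\lambda_i-c)^++\epsilon n\Big)$$
*Borel sets of $d_n$-diameter at most $C\rho$.*

*Proof.* Let $s_i(x)$ be the singular values of $D_xf^L$, and put
$$\Phi(x)=C_p+\sum_i\log^+\big(e^{-cL}s_i(x)\big).$$
A set of small diameter $r$ containing $x$ is mapped by $f^L$ to within distance $r$ of an ellipsoid with semiaxes $rs_i(x)$. For a suitable dimensional constant $C_p$, the image therefore splits into at most $e^{\Phi(x)}$ sets of diameter at most $re^{cL}$. By Oseledets' theorem, $m(\Phi)/L\to\sum_i(\lambda_i-c)^+$. Take
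$$\mathcal N=\Big\{\alpha:\ \alpha(\Phi)<L\sum_i(\lambda_i-c)^++L\epsilon\Big\}.$$

Split $E$ in this way $\lceil n/L\rceil$ times, always using as few pieces as possible. This produces a tree. A piece of generation $k$ containing $x$ has at most $e^{\Phi(f^{kL}x)}$ children, and the leaves have $d_n$-diameter at most $C\rho$.

Give the root weight one, and divide the weight of each piece equally among its children. A leaf containing $x$ has weight at least $\exp(-\lceil n/L\rceil\,\mathcal E_n^L(x)(\Phi))$. The weights of the leaves sum to one, which gives the bound. ∎

**Lemma 2.6.** *Let $a>0$ and $0<\epsilon<1$. For $\mu_0$-almost every $x$ and all large $n$,*
$$\mu_0\{x':\ d(x,x')\le e^{-an},\ d_n(x,x')\le e^{-\epsilon n}\}\le\exp\Big(-n\sum_{i=1}^p\max(a,\lambda_i)+O(\epsilon)n\Big).\tag{2.5}$$

*Proof.* Choose $\eta\le\epsilon$ smaller than a third of every gap between distinct exponents. The Oseledets–Pesin reduction [15, Supplement] along the orbit of $x^*$ gives matrices $P_j$ with $\log\|P_j^{\pm1}\|=o(j)$, such that $P_{j+1}(D_{f^jx^*}f)P_j^{-1}$ is block diagonal. The block of an exponent $\lambda$ has singular values in $[e^{\lambda-\eta},e^{\lambda+\eta}]$.

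Near $f^jx$ use the coordinates $z=P_j(\cdot-f^jx)$. Write $z=(z^+,z^-)$, where $z^+$ belongs to the exponents larger than $a$. Let $j_0=\lceil\epsilon n\rceil$. For $j_0\le j<n$, the ball of radius $e^{-\epsilon n}$ about $f^jx$ is exponentially close, in $n$, to $f^jx^*$. On this ball, the derivative of $f$ in our coordinates therefore differs from the block diagonal matrix by $o(1)$, uniformly. So $f$ preserves the cone $\{|z^-|\le|z^+|\}$, both for tangent vectors and for differences of points.

Take the image under $f^{j_0}$ of the set in (2.5), and slice it by fixing $z^-$. The values of $z^-$ lie in a ball of radius $e^{-an+O(\epsilon)n}$. On each slice, consider the map to the coordinate $z^+$ at time $n$. By cone invariance it is injective, with Jacobian at least
$$\exp\Big((n-j_0)\sum_{\lambda_i>a}(\lambda_i-2\eta)\Big).$$
Its image lies in the unit ball. Change of variables and Fubini's theorem give the stated bound for the volume at time $j_0$. Returning to time $0$ costs a factor $e^{O(\epsilon)n}$. ∎

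### 2.4. Discussion about the assumptions

1. **Chaos.** Assumption 2.2 says that $m$ is a physical measure which attracts along stable manifolds. For a volume preserving Bernoulli system one takes $x^*=x$. We need no uniform hyperbolicity and no rate of mixing, and zero exponents are allowed.

2. **Observability.** Assumption 2.3 is qualitative. It replaces the two-sided bound with growing constants in [23].

3. **Placement.** Some genericity of position is unavoidable. A prior inside one local stable manifold of a hyperbolic map behaves like a point mass, whatever its dimension. The random placement plays the role of the transversality condition in [5].

4. **Noise.** Comparing the observations with those of the constant signal $m(h)$ gives $I\le\operatorname{Var}_m(h)/2\sigma^2$. Hence $\overline\kappa\to0$ as $\sigma\to\infty$. For small $\sigma$, Assumption 2.3 lets any finite partition be decoded from a finite observation window with small error. Fano's inequality then gives $\liminf_{\sigma\to0}I\ge h_m(f)$, the entropy of $(f,m)$. So $\underline\kappa\to u$ as $\sigma\to0$ whenever Pesin's formula $h_m(f)=\Lambda(u)$ holds.

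## 3. Main results

Assumptions 2.1–2.3 are in force throughout. As in [23], we study the smoother first. What we need is an upper bound on how much it concentrates. Consider the inequality
$$\pi_n^0\big(B_{e^{-an}}(x_0)\big)\le e^{-(p-s)an+\epsilon n}.\tag{3.1}$$
We say that $(S_s)$ holds if, for all $a,\epsilon>0$, the $\mathbb P^{\mu_0}$-probability of (3.1) tends to one. We say that $(S_s^*)$ holds if, for all $a,\epsilon>0$, almost surely (3.1) is true for all large $n$. Both properties persist when $s$ increases. Define
$$\kappa=\inf\{s>0:\ (S_s)\text{ holds}\}.$$
Since $\epsilon$ is arbitrary, $(S_s)$ holds exactly when $s\ge\kappa$. One may think of $\kappa$ as the codimension of the smoother.

**Theorem 3.1.** *Property $(S^*_{\overline\kappa})$ holds. In particular $\kappa\le\overline\kappa$.*

The proof uses the following criterion.

**Lemma 3.2.** *Let $\eta\le C\mu_0$ be a prior, $G$ an event, $n\le\infty$ and $r\le1$. Let $R$ be a measure of mass at most one that is within $\delta$, in total variation, of $\mathbb P^\eta(G,\ (x_0,Y_{[0,n]})\in\cdot)$. Suppose there is a probability $Q$ such that $R(E\times\cdot)\le b\,Q$ for every Borel set $E$ of diameter at most $r$. Then for $K\ge1$,*
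$$\mathbb P^\eta\big(G,\ \pi_n^0(B_r(x_0))>K^3b\big)\le\delta+C/K .$$

*Proof.* Partition $X$ into equal cubes of diameter between $r/C$ and $r$, and let $E_0$ be the cube containing $x_0$. With respect to a common dominating measure, let $P(E,y)$, $R(E,y)$, $P(y)$ and $Q(y)$ be the densities of $\mathbb P^{\mu_0}(x_0\in E,\,Y_{[0,n]}\in\cdot)$, $R(E\times\cdot)$, $\mathbb P^{\mu_0}_n$ and $Q$. Consider three events.

- The event $P(E_0,Y)>KR(E_0,Y)$ has $R$-measure at most $1/K$.
- The event $Q(Y)>KP(Y)$ has $\mathbb P^{\mu_0}$-probability at most $1/K$.
- The event $\pi_n^0(B_r(x_0))>K\pi_n^0(E_0)$ has $\mathbb P^{\mu_0}$-probability at most $C/K$. Indeed, $x_0$ has conditional law $\pi_n^0$, and the $r$-neighbourhoods of the cubes have bounded overlap.

Outside these events, $\pi_n^0(B_r(x_0))\le KP(E_0,Y)/P(Y)\le K^3b$. ∎

*Proof of Theorem 3.1.* Choose an integer $0\le k<u$ with $k\le\overline\kappa\le k+1$, and put $\lambda=\lambda_{u-k}$. Then
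$$\overline\kappa=I/\lambda+\sum_{i\le u}(1-\lambda_i/\lambda)^+ .\tag{3.2}$$
Fix $a>0$ and a small $\epsilon>0$. Put $\tau=\min(1,a/\lambda)$, $n'=\lfloor\tau n\rfloor$ and $\rho=e^{-2\epsilon n}$. We control the observations before $n'$ by the information rate, and those after $n'$ by geometry.

Take $L$ and $\mathcal N$ for which Lemma 2.5 holds with both $c=0$ and $c=a/\tau$. Let $U_n$ be the set of $x$ that satisfy (2.5), $\mathcal E^L_{n'}(x)\in\mathcal N$, and, if $\tau<1$, $\mathcal E_{n-n'}^L(f^{n'}x)\in\mathcal N$. By Lemmas 2.4 and 2.6, the event
$$G_n=\{x_0\in U_n,\ Z_{n'}(x_0)\le e^{(I+\epsilon)n'}\mu_0(Z_{n'})\}$$
almost surely holds for all large $n$.

Cut $f^{n'}U_n$ into $C\rho^{-p}$ sets of diameter at most $\rho$, and apply Lemma 2.5 with $c=0$. We obtain sets $\Omega_1,\dots,\Omega_N$ of $d_{n-n'}$-diameter at most $C\rho$, with
$$N\le\exp\big((1-\tau)\Lambda(u)n+O(\epsilon)n\big).$$
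If $\tau=1$, the first cutting is enough. Pick $z_l\in\Omega_l$.

Let $E$ have diameter at most $e^{-an}$. In the same way, with $c=a/\tau$, the set $E\cap U_n$ splits into at most $\exp(n\sum_i(\tau\lambda_i-a)^++O(\epsilon)n)$ sets of $d_{n'}$-diameter at most $C\rho$. The intersection of one of these with $f^{-n'}\Omega_l$ has $d_n$-diameter at most $e^{-\epsilon n}$. So (2.5) gives
$$\mu_0(E\cap U_n\cap f^{-n'}\Omega_l)\le\exp\Big(n\sum_{i=1}^p\big[(\tau\lambda_i-a)^+-\max(a,\lambda_i)\big]+O(\epsilon)n\Big).$$

Define $R_n$ by restricting $\mathbb P^{\mu_0}$ to $G_n$ and generating the observations after time $n'$ from $z_l$ whenever $f^{n'}x_0\in\Omega_l$. By (2.2) and Pinsker's inequality, this change costs at most $C\sqrt n\,\rho$ in total variation. The bounds above give
$$R_n(E\times\cdot)\le b_n\ \mathbb P^{\mu_0}_{n'}\otimes\frac1N\sum_l\mathbb P^{z_l}_{n-n'},$$
where
$$\frac1n\log b_n=-pa+\tau I+\sum_{i\le u}\big[\min(a,\lambda_i)-\min(a,\tau\lambda_i)\big]+O(\epsilon).$$
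Here $\tau I\le aI/\lambda$. Each bracket vanishes if $\tau=1$, and is at most $a(1-\lambda_i/\lambda)^+$ otherwise. By (3.2),
$$n^{-1}\log b_n\le-(p-\overline\kappa)a+O(\epsilon).$$
Apply Lemma 3.2 with $K=e^{\epsilon n}$, and then the Borel–Cantelli lemma. ∎

### 3.1. Stability of the filter

We need three lemmas. The first converts stability into a statement about relative entropy, along the lines of [9, 26].

**Lemma 3.3.** *Let $\alpha,\beta$ be priors, with $\alpha$-almost every point generic, and let $T_j\to\infty$. Then $\Delta_{T_j}(\alpha,\beta;g)\to0$ for all $g\in C(\overline U)$ if and only if $D_{T_j}(\alpha,\beta)/T_j\to0$. The same holds when the priors depend on $\theta$ and both quantities are integrated against $d\theta$.*

*Proof.* Let $\mathcal O$ be the set of points determined by their noiseless output. We first note that
$$\alpha'(\mathcal O)=1\ \text{ and }\ \mathbb P_\infty^{\alpha'}=\mathbb P_\infty^{\beta'}\quad\Longrightarrow\quad\alpha'=\beta' .\tag{3.3}$$
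Indeed, dividing characteristic functions shows that the noiseless outputs have the same law. A compact subset of $\mathcal O$ is the full preimage of its set of outputs, so it has the same mass under $\alpha'$ and $\beta'$.

For each integer $k$, the function $D_k$ is weakly continuous on pairs of priors, by (2.1) and dominated convergence. The chain rule gives
$$D_{t+k}(\alpha,\beta)-D_t(\alpha,\beta)=\mathbb E^\alpha D_k(\pi_t^\alpha,\pi_t^\beta)\le Ck .$$
Average the law of $(\pi^\alpha_t,\pi^\beta_t)$ under $\mathbb P^\alpha$ over $t\in[0,T_j]$, and over $\theta$ if present. Let $\Gamma$ be the limit along a subsequence. Integrating the last display gives, along that subsequence,
$$\int D_k\,d\Gamma=k\lim_j D_{T_j}(\alpha,\beta)/T_j .$$

The errors $\Delta_{T_j}$ all tend to zero exactly when every such $\Gamma$ is carried by the diagonal. In that case the left side vanishes.

Conversely, suppose the right side vanishes. Then $\Gamma$-almost every pair has equal observation laws. The first coordinate has barycentre $m$, by genericity, so it almost surely gives full mass to $\mathcal O$. By (3.3), $\Gamma$ is carried by the diagonal. ∎

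Now fix an $s$-regular $\nu$. Let $\mathbf P$ be the law of the following experiment: draw $\theta=(M,v)$, draw $w$ from $\nu$, put $x_0=v+Mw$, and generate $Y$.

Let $\mathbf P'$ be the law under which $M$ is uniform on the cube of matrices, $w$ has law $\nu$, $(x_0,Y)$ has law $\mathbb P^{\mu_0}$, and these three are independent. The change of variables $v\mapsto x_0$ shows that $\mathbf P\le C\mathbf P'$. In particular
$$\bar\nu:=\int\nu_\theta\,d\theta\le C\mu_0 .$$
Also $\mu_0\ll\bar\nu$, because $(M,x-Mw)$ is a placement for every $x\in U$ and all small $M$.

**Lemma 3.4.** *Property $(S_s)$ holds if and only if $\int D_n(\nu_\theta,\mu_0)\,d\theta=o(n)$. If $(S_s^*)$ holds, then $D_n(\nu_\theta,\mu_0)=o(n)$ for almost every $\theta$.*

*Proof.* Let $\psi_n=\mathbf 1_UZ_n/\mu_0(Z_n)$ be the density of the smoother, and put
$$\varrho_n=\int\psi_n\big(x_0+M(w'-w)\big)\,\nu(dw').$$
Under $\mathbf P$ we have $\varrho_n=\nu_\theta(Z_n)/\mu_0(Z_n)$, so $D_n(\nu_\theta,\mu_0)=\mathbf E[\log\varrho_n\mid\theta]$.

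Assume $(S_s)$. By (2.1) there is a constant $K$ such that, almost surely, $\sup\psi_n\le e^{Kn}$ for large $n$. Put $r_n=e^{-Kn/s}$. Apply (3.1) to a fine finite grid of values of $a$ in $(0,K/s]$, and use monotonicity in the radius. With probability tending to one, we get
$$\pi_n^0(B_r(x_0))\le e^{\epsilon n}r^{p-s}\qquad\text{for all }r\ge r_n .$$

Under $\mathbf P'$, for $z\ne0$ the vector $Mz$ has a density bounded by $C|z|^{-p}$ and supported in a ball of radius $C|z|$. When the two preceding bounds hold, it follows that
$$\mathbf E'[\varrho_n\mid w,x_0,Y]\le e^{Kn}\nu(B_{r_n}(w))+Ce^{\epsilon n}\int_{|w'-w|\ge r_n}|w'-w|^{-s}\,\nu(dw')\le Cne^{\epsilon n}.$$
By Markov's inequality, $\varrho_n\le e^{2\epsilon n}$ with $\mathbf P'$-probability tending to one. Under $(S_s^*)$, the Borel–Cantelli lemma makes this true almost surely for all large $n$. Both conclusions pass to $\mathbf P$. Uniform integrability of $n^{-1}\log\varrho_n$ gives the two bounds on relative entropy.

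Conversely, suppose $\mathbf E\log\varrho_n=o(n)$. Since $\mathbf E\varrho_n^{-1}=1$, the event $\{\varrho_n\le e^{\epsilon n}\}$ has probability tending to one. Let $R_n$ be the law of $(x_0,Y_{[0,n]})$ restricted to this event.

The support of $\nu$ is covered by $Cr^{-s}$ balls of radius $r$. So, for $E$ of diameter at most $r$,
$$R_n(E\times\cdot)\le e^{\epsilon n}\,\mathbf P(\operatorname{supp}\nu_\theta\cap E\neq\emptyset)\ \mathbb P_n^{\mu_0}\le Ce^{\epsilon n}r^{p-s}\,\mathbb P_n^{\mu_0}.$$
Apply Lemma 3.2 with $\eta=\bar\nu$, $G$ the whole space, $r=e^{-an}$, $\delta=o(1)$ and $K=e^{\epsilon n}$. This gives (3.1), with $5\epsilon$ in place of $\epsilon$, with $\mathbb P^{\bar\nu}$-probability tending to one. Since $\mu_0\ll\bar\nu$, property $(S_s)$ follows. ∎

Lemma 3.4 concerns data generated by the singular prior. The Bernoulli property lets us exchange the roles of the two priors.

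**Lemma 3.5.** *For almost every $\theta$ the following holds. Along any sequence of $n$ on which $D_n(\nu_\theta,\mu_0)/n\to0$, we have*
$$\big[D_n(\mu,\nu_\theta)+D_n(\nu_\theta,\mu)\big]/n\to0$$
*for every absolutely continuous $\mu$.*

*Proof.* Let $\bar d_n(\alpha,\beta)$ be the transport distance between $\mathbb P_n^\alpha$ and $\mathbb P_n^\beta$ for the cost $n^{-1}\sum_{j<n}\|y_j-y_j'\|$. By (2.1), as in [21],
$$D_n(\alpha,\beta)+D_n(\beta,\alpha)=\int\log\frac{\alpha(Z_n)}{\beta(Z_n)}\,d(\mathbb P_n^\alpha-\mathbb P_n^\beta)\le Cn\,\bar d_n(\alpha,\beta).$$
It is therefore enough to show that $\bar d_n(\eta,m)\to0$ along the sequence, for $\eta=\mu$ and for $\eta=\nu_\theta$.

By tightness and uniform integrability, there are measurable maps $q_k$ with finite range such that $\sup_x\mathbb E^x\|y_0-q_k(y_0)\|\le1/k$. Fix $k$ and put $\hat y_j=q_k(y_j)$. Under $\mathbb P^m$, this process is a factor of the product of $(f,m)$ with an independent noise sequence, so it is Bernoulli. Let $\hat h$ be its entropy rate.

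By Ornstein's theorem the process is finitely determined, which we use in the following form [24, §IV.2]. Suppose laws on words of length $n\to\infty$ have entropy $n\hat h+o(n)$, and the expected frequency of each fixed word tends to its stationary probability. Then these laws can be coupled with the stationary law so that the expected fraction of disagreements tends to zero.

By Lemma 2.4, $\mathbb P_\infty^{\mu_0}\ll\mathbb P_\infty^m$. The ergodic theorem and the Shannon–McMillan–Breiman theorem therefore give two facts $\mathbb P^{\mu_0}$-almost surely: the word frequencies of $\hat y$ converge to the stationary ones, and
$$-n^{-1}\log\mathbb P^{\mu_0}(\hat y_0,\dots,\hat y_{n-1})\to\hat h .$$
Both facts hold $\mathbb P^\mu$-almost surely. Since $\bar\nu\ll\mu_0$, they also hold $\mathbb P^{\nu_\theta}$-almost surely for all $k$, for almost every $\theta$.

The first fact bounds the entropy of $(\hat y_j)_{j<n}$ under $\mathbb P^\eta$ above by $n\hat h+o(n)$. The second, with Fatou's lemma and the data processing inequality, bounds it below by
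$$n\hat h-o(n)-D_n(\eta,\mu_0).$$
The last term is $o(n)$ along our sequence, by hypothesis or by Lemma 2.4. So the coupling exists. Extending it to the unquantised blocks gives $\limsup\bar d_n(\eta,m)\le2/k$. Let $k\to\infty$. ∎

**Theorem 3.6.** *Let $0<s\le p$ and let $\nu$ be $s$-regular.*

*(a) The measure $\nu$ is forgotten in the mean if and only if $s\ge\kappa$.*

*(b) If $(S_s^*)$ holds, and in particular if $s\ge\overline\kappa$, then $\nu_\theta$ is forgotten for almost every placement $\theta$.*

*Proof.* Since $\bar\nu\ll\mu_0$, for almost every $\theta$ the prior $\nu_\theta$ is carried by generic points. So Lemma 3.3 applies with either prior as the true one.

If $s\ge\kappa$, Lemma 3.4 gives $D_n(\nu_\theta,\mu_0)/n\to0$ in measure. Apply Lemma 3.5 along subsequences that converge almost everywhere. It shows that $D_n(\mu,\nu_\theta)/n$ and $D_n(\nu_\theta,\mu)/n$ tend to zero in measure. They are bounded, so their integrals tend to zero. By Lemma 3.3, $\nu$ is forgotten in the mean.

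If $\nu$ is forgotten in the mean, Lemma 3.3 gives $\int D_n(\nu_\theta,\mu_0)\,d\theta=o(n)$. By Lemma 3.4, $s\ge\kappa$.

For (b), apply the last part of Lemma 3.4, and then Lemmas 3.5 and 3.3 at a fixed $\theta$. ∎

### 3.2. Instability of the filter

Below $\underline\kappa$, neither the position of the prior nor its weights can help.

**Theorem 3.7.** *Let $0\le s\le p$ and $\Lambda(s)<I$. There is $c_*>0$ such that*
$$\liminf_{T\to\infty}D_T(\mu,\nu)/T\ge c_*$$
*for every absolutely continuous $\mu$ and every prior $\nu$ whose support has upper box dimension at most $s$. In particular $\nu$ is not forgotten, and*
$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E^\mu\big|\pi_t^\mu(h)-\pi_t^\nu(h)\big|^2dt\ge2\sigma^2c_* .\tag{3.4}$$

*Proof.* We construct an event that is typical under $\mu$ and exponentially unlikely from every point of $\operatorname{supp}\nu$.

Let $c=\lambda_{\lfloor s\rfloor+1}$ if $s<u$, and $c=0$ otherwise. Then $sc+\sum_i(\lambda_i-c)^+=\Lambda(s)$. Take $L$ and $\mathcal N$ from Lemma 2.5. Since $D_T$ has bounded increments, we may let $n$ run through multiples of $L$. Shrink $\mathcal N$ so that $\mathcal E_n^L(x)\in\mathcal N$ implies $\mathbb E^x\log Z_n(x)\ge(\chi-\epsilon)n$. Put
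$$U_n=\{x\in\operatorname{supp}\nu:\ \mathcal E_n^L(x)\in\mathcal N\}.$$

Cover $U_n$ by sets of diameter $e^{-(c+\epsilon)n}$, using the dimension bound, and apply Lemma 2.5 to each. For large $n$ we obtain points $z_1,\dots,z_N$, with
$$N\le e^{(\Lambda(s)+O(\epsilon))n},$$
such that every $x\in U_n$ satisfies $d_n(x,z_l)\le Ce^{-\epsilon n}$ for some $l$.

By (3.3), $\mathbb P_\infty^\alpha\neq\mathbb P_\infty^m$ for $\alpha\notin\mathcal N$. By compactness, there are $\delta>0$ and finitely many bounded functions $F_i$ of finitely many blocks such that
$$\max_i|\mathbb E^\alpha F_i-\mathbb E^mF_i|>2\delta\qquad\text{for all }\alpha\notin\mathcal N .$$
Let $\bar F_i$ be the average of the time shifts of $F_i$ by $0,L,\dots,n-L$. Define
$$G_n=\Big\{\max_i|\bar F_i-\mathbb E^mF_i|\le\delta,\quad\max_l\log Z_n(z_l)<(\chi-2\epsilon)n\Big\}.$$
This event depends on the observations up to time $n+O(1)$.

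Suppose $x\in\operatorname{supp}\nu\setminus U_n$. Then $\mathbb E^x\bar F_i=\mathbb E^{\alpha}F_i$ for $\alpha=\mathcal E_n^L(x)\notin\mathcal N$. Under $\mathbb P^x$ the terms of $\bar F_i$ split into boundedly many families of independent variables. By Hoeffding's inequality, the first condition in $G_n$ has exponentially small probability.

Suppose $x\in U_n$, and let $z_l$ be close to $x$. Under $\mathbb P^x$, the variable $\log Z_n(z_l)$ is Gaussian with variance at most $Cn$. By (2.2) its mean is at least $(\chi-\epsilon)n-1$. So the second condition has exponentially small probability. Altogether $\mathbb P^\nu(G_n)\le Ce^{-c_*n}$, with $c_*>0$ independent of $\nu$.

Under $\mathbb P^\mu$, Lemma 2.4 shows that with probability tending to one the first condition holds and $\mu(Z_n)\le e^{(\chi-I+\epsilon)n}$. By Markov's inequality, the second condition fails on a set of $\mathbb Q$-measure at most $Ne^{-(\chi-2\epsilon)n}$. Hence
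$$\mathbb P^\mu(G_n^c)\le o(1)+Ne^{(-I+3\epsilon)n},$$
which tends to zero if $\epsilon$ is small. The data processing inequality gives
$$D_{n+O(1)}(\mu,\nu)\ge\mathbb P^\mu(G_n)\log\frac1{\mathbb P^\nu(G_n)}-\log2\ge c_*n-o(n).$$

By Lemma 3.3, $\nu$ is not forgotten. Finally, Girsanov's theorem shows that $2\sigma^2D_T(\mu,\nu)$ equals the integral in (3.4); see [9]. ∎

This proof did not use $\underline\kappa$ or $\overline\kappa$. Taking $s=p$ and $\nu=\mu$ shows that $I\le\Lambda(u)$, as stated in Section 2.3.

**Corollary 3.8.** *We have $\underline\kappa\le\kappa\le\overline\kappa$. Suppose all positive exponents equal $\lambda_1$. Then $\kappa=I/\lambda_1$. Almost every placement of an $s$-regular measure is forgotten if $s\ge I/\lambda_1$, and none is forgotten if $s<I/\lambda_1$.*

*Proof.* Let $s<\underline\kappa$. By Theorem 3.7, Fatou's lemma and Lemma 3.3, an $s$-regular measure is not forgotten in the mean. So $s<\kappa$. The rest follows from Theorems 3.1, 3.6 and 3.7. ∎

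### 3.3. Comparison with the results in [5]

Consider the linear signal $\dot x=\lambda x$ with $\lambda>0$ and $h(x)=x$. The stationary Kalman variance is $2\lambda\sigma^2$, so (2.4) gives $I=\lambda$ at every noise level. For independent copies of this model, the equation $\Lambda(\kappa)=I$ gives $\kappa=u$. This is the rank condition of [5] in the absence of neutral directions.

Bounded chaotic signals differ in two ways. First, their information rate is at most $\operatorname{Var}_m(h)/2\sigma^2$, so it can be far below the rate of volume growth. Second, under Assumption 2.2 the zero exponents do not enter $\underline\kappa$ or $\overline\kappa$.

## 4. Discrete time nonlinear filter

### 4.1. Setup

Let $f$ be a $C^2$ diffeomorphism from a neighbourhood of $\overline U$ onto its image, with $f(\overline U)\subset\overline U$. The observations are
$$y_j=h(f^{j+1}x_0)+\sigma w_j,$$
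with independent standard Gaussian vectors $w_j$. The filter $\pi_n^\alpha$ is the conditional law of $f^nx_0$ given $y_0,\dots,y_{n-1}$. We keep Assumptions 2.2 and 2.3, with noiseless output $(h(f^nx))_{n\ge1}$. Time integrals become sums, and $I$ is the first limit in (2.4).

### 4.2. Stability of the filter

**Theorem 4.1.** *Theorems 3.1, 3.6 and 3.7, apart from formula (3.4), and Corollary 3.8 hold in discrete time.*

*Proof.* Here $\ell(x,y)=\sigma^{-2}\big(h(fx)\cdot y-\tfrac12|h(fx)|^2\big)$, so (2.1) and (2.2) hold. Given $x_0$, the blocks are independent and Gaussian. Apart from (3.4), the proofs used no other property of the observations. ∎

## 5. Structure of the conditional distribution

When the positive exponents differ, $\kappa$ depends on the directions in which the smoother concentrates. We now determine it for a class with arbitrarily many distinct exponents.

Time is discrete, $U=X=\mathbb T^p$, and $f$ is given by a matrix $A\in GL_p(\mathbb Z)$ with no eigenvalue of modulus one. Then $m=\mu_0$ satisfies Assumption 2.2 [6].

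**Theorem 5.1.** *Suppose that the characteristic polynomial of $A$ is irreducible over the rationals, and that the expanding eigenvalues are real with distinct moduli. Suppose that $h$ is Lipschitz and that distinct points have distinct noiseless outputs. Then, for every $\sigma>0$,*
$$\Lambda(\kappa)=I<\Lambda(u),$$
*and $(S_\kappa^*)$ holds. Thus almost every placement of an $s$-regular measure $\nu$ is forgotten if $\Lambda(s)\ge I$, and none is forgotten if $\Lambda(s)<I$.*

*If $\Lambda(s)>I$, then for almost every $\theta$ the laws $\mathbb P_\infty^{\nu_\theta}$ and $\mathbb P_\infty^m$ are equivalent, and*
$$\lim_{n\to\infty}\big|\pi_n^\mu(g)-\pi_n^{\nu_\theta}(g)\big|=0\qquad\mathbb P^\mu\text{-almost surely}$$
*for every absolutely continuous $\mu$ and every continuous $g$.*

### 5.1. Coding

We work under $\mathbb P^m$. Extend the observations to a stationary sequence $(y_j)_{j\in\mathbb Z}$, and let $\mathsf T$ be the time shift. All its powers are ergodic. We write $H$ for Shannon entropy.

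Take a Markov partition into small rectangles [6]. Let $\omega_j$ be the label of the rectangle containing $A^jx_0$. Lift each rectangle to $\mathbb R^p$, and let $\tilde x_j$ be the corresponding lift of $A^jx_0$. We use the following standard facts.

- The sequence $(\omega_j)$ is a mixing Markov chain with entropy rate $\Lambda(u)$.
- If two points have the same labels on $[j-k,j+k]$, their distance at time $j$ is at most $Ce^{-ck}$.
- The labels $\omega_{\le0}$ determine the stable component of $\tilde x_0$, and given them the unstable component has a bounded density. The same holds with past and future, and stable and unstable, exchanged.
- We have $A^t\tilde x_0=K_t+\tilde x_t$, where $K_t\in\mathbb Z^p$ is a function of $\omega_{[0,t]}$ and $|K_t|\le e^{Ct}$.

Choose left eigenvectors $\mathsf e_1,\dots,\mathsf e_p$ of $A$ that are Galois conjugate and have algebraic integer entries. Order them so that $\mathsf e_i$ belongs to $\lambda_i$. For $k\in\mathbb Z^p\setminus\{0\}$, the product $\prod_i\mathsf e_i(k)$ is a nonzero integer. Hence
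$$|\mathsf e_i(k)|\ge C^{-1}|k|^{1-p}.\tag{5.1}$$

For $J\subset\{1,\dots,u\}$, put $\mathsf e_J=(\mathsf e_i)_{i\in J}$ and $\xi_J=\mathsf e_J(\tilde x_0)$. Let $S$ be the diagonal matrix of expanding eigenvalues, acting on each $\mathbb R^J$, which carries the maximum norm. Then
$$S^t\xi_J=\mathsf e_J(K_t)+\xi_J\circ\mathsf T^t .\tag{5.2}$$

Write $[z]_t=\lfloor S^tz\rfloor\in\mathbb Z^J$. We have $[z+z']_t=[z]_t+[z']_t+O(1)$, and $[z]_{t+L}$ determines $[z]_t$ up to $O(1)$ choices. So, by telescoping, a random vector $\Sigma$ in a set of diameter $O(k)$ satisfies
$$H([\Sigma]_N)=\frac1L\sum_{t<N}H\big([\Sigma]_{t+L}\,\big|\,[\Sigma]_t\big)+O(N/L)+O_{k,L}(1).\tag{5.3}$$

Let $\mathcal G_t$ be generated by all the observations and by $\omega_{\le t}$. Put $\mathfrak h=H(\omega_1\mid\mathcal G_0)$, so that $H(\omega_{[1,n]}\mid\mathcal G_0)=n\mathfrak h$.

**Lemma 5.2.** *We have $\mathfrak h\ge\Lambda(u)-I$ and $\mathfrak h>0$. Moreover $H(K_n\mid\mathcal G_0)\ge n\mathfrak h-O(1)$.*

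*Proof.* Condition on all labels outside $[1,n]$. The word $\omega_{[1,n]}$ then has entropy $n\Lambda(u)-O(1)$. The observations outside $[0,n)$ reduce this by $O(1)$, by exponential closeness and (2.2). The remaining observations reduce it by at most their mutual information with $x_0$, which is $nI+o(n)$. What is left is at most $n\mathfrak h$. This proves the first claim.

For large $n$, at least two words are compatible with the outside labels. They produce equivalent observation laws, so the entropy that is left is positive. This is Lalley's homoclinic argument [16].

Finally, given $\omega_{\le0}$, each value of $K_n$ has probability at most $Ce^{-n\Lambda(u)}$, by (5.2) and the bounded density. Therefore $H(\omega_{[1,n]}\mid K_n,\omega_{\le0})=O(1)$, which gives the last claim. ∎

Let $\gamma_{J,L}$ be the entropy of the conditional law of $[\xi_J]_L$ given $\mathcal G_0$. It is a random variable bounded by $CL$.

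By (5.2), given $\mathcal G_t$ the variable $[\xi_J]_t$ takes $O(1)$ values, and $[\xi_J]_{t+L}$ has entropy $\gamma_{J,L}\circ\mathsf T^t+O(1)$. The chain rule and concavity of entropy give
$$\gamma_{J,t+L}\ge\gamma_{J,t}+\mathbb E[\gamma_{J,L}\circ\mathsf T^t\mid\mathcal G_0]-O(1).$$
So the limit $\mathfrak g(J)=\lim_L\mathbb E\gamma_{J,L}/L$ exists. Iterating the inequality with a large fixed step and using the $L^1$ ergodic theorem, we also get
$$\mathbb E\big(L\mathfrak g(J)-\gamma_{J,L}\big)^+=o(L).\tag{5.4}$$

### 5.2. Entropy of the projections

**Proposition 5.3.** *For every $J$, we have $\mathfrak g(J)\ge\min\big(\mathfrak h,\sum_{i\in J}\lambda_i\big)$.*

*Proof.* We use induction on $|J|$, the empty set being trivial. If the claim holds for smaller sets and fails for $J$, then
$$\mathfrak g(J)<\mathfrak h,\qquad \vartheta:=\min_{i\in J}\big[\lambda_i+\mathfrak g(J\setminus i)-\mathfrak g(J)\big]>0 .$$
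We derive a contradiction. We will choose $L$ large, then $k$ large, and then let $n\to\infty$. The positive constants $c,c',c'',\delta$ below depend on none of these three parameters.

*Step 1: two almost independent summands.* Put
$$V=\mathsf e_J(K_n),\qquad \Xi=\xi_J\circ\mathsf T^n,\qquad n_0=\lfloor\sqrt n\rfloor .$$
Then $V+\Xi=S^n\xi_J$. By (5.1) there is a fixed integer $b$ such that, with $N=bn$, the variable $[V]_N$ determines $K_n$.

Let $\mathcal H$ be generated by $\mathcal G_0$, by $[V]_0$, and by the central word $\omega_{[n-n_0,n+n_0]}$. Given $\mathcal G_0$, the last two have joint entropy $n\mathfrak g(J)+o(n)$. By Lemma 5.2 and the definition of $\mathfrak g$,
$$H([V]_N\mid\mathcal H)\ge n\big(\mathfrak h-\mathfrak g(J)\big)-o(n),\tag{5.5}$$
$$H([V+\Xi]_N\mid\mathcal H)\le\mathbb E\gamma_{J,n+N}-\mathbb E\gamma_{J,n}+O(1)=N\mathfrak g(J)+o(n).\tag{5.6}$$

Write $H_*$ for entropies under the conditional law given $\mathcal H$; these are random variables. For $t\ge n_0$ we have $\mathcal H\subset\mathcal G_{n+t}$. Conditioning further on $\mathcal G_{n+t}$ and using (5.4) gives, for all $J'\subset J$,
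$$H_*\big([\Xi_{J'}]_{t+L}\,\big|\,[\Xi]_t\big)\ge L\mathfrak g(J')-\delta_t ,\tag{5.7}$$
where $\delta_t\ge0$ and $\mathbb E\delta_t=o(L)$ uniformly in $t$ and $n$. The same bound with $t=n_0$ and window $N-n_0$ gives
$$H([\Xi]_N\mid\mathcal H)\ge N\mathfrak g(J)-o(n).\tag{5.8}$$

Now modify the observations. Generate those before time $n$ from a point that shares the labels $\omega_{\le n+n_0}$ and depends only on them. Generate the others from a point that shares the labels $\omega_{\ge n-n_0}$ and depends only on them. By (2.2), this changes the joint law by $o(1)$ in total variation.

In the modified model, the left and right halves are independent given the central word, by the Markov property. Apart from that word, $\mathcal H$ is generated by a function of the left half and a function of the right half. So $V$ and $\Xi$ are conditionally independent given $\mathcal H$ in that model.

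It follows that, in the original model, making $V$ and $\Xi$ conditionally independent with unchanged conditional marginals changes the joint law by $o(1)$. We make this change. It does not affect (5.5), (5.7) or (5.8). It affects (5.6) by $o(n)$, because $[V+\Xi]_N$ takes $e^{O(n)}$ values.

*Step 2: more copies of $V$ add no entropy.* Given $\mathcal H$, let $V_1,\dots,V_k$ be independent copies of $V$, independent of $\Xi$. Put $\Sigma=V_1+\dots+V_k+\Xi$.

We use the Kaimanovich–Vershik inequality (see [13]). For independent variables in a discrete abelian group, with $X_1,\dots,X_k$ identically distributed, it states that
$$H(X_0+X_1+\dots+X_k)\le kH(X_0+X_1)-(k-1)H(X_0).$$
Apply it to $[\Xi]_N$ and the $[V_l]_N$. With (5.6) and (5.8), for fixed $k$ it gives
$$H([\Sigma]_N\mid\mathcal H)\le N\mathfrak g(J)+o(n).\tag{5.9}$$

*Step 3: at many scales, $V$ fluctuates along one axis.* Given $\mathcal H$, the vector $V$ lies in a unit cube, so $H_*([V]_N)\le CN$. By (5.5), $H_*([V]_N)\ge cN$ with probability at least $c$. Fix a conditional law with this property.

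By (5.3) with a large fixed window $L_0$, at least $c'N$ values of $t<N$ satisfy
$$H_*([V]_{t+L_0}\mid[V]_t)\ge cL_0/2 .$$
For such $t$, let $V',V''$ be copies of $V$ that share the value of $[V]_t$ and are independent given it. Put $D^{(t)}=V'-V''$. Then $|S^tD^{(t)}|\le1$.

For a small $\delta\le e^{-\lambda_1L_0}$, we also have $|S^tD^{(t)}|\ge\delta$ with probability at least $\delta$. Otherwise
$$H_*([V]_{t+L_0}\mid[V]_t)=H_*([V']_{t+L_0}\mid V'')=O(1+\delta L_0),$$
which contradicts the choice of $t$.

Call $z\in\mathbb R^J$ *aligned with axis $i$* if
$$e^{-C_1L}\le|z_i|\le e^{-\lambda_1L},\qquad |z_j|\le e^{-\lambda_1L}|z_i|\quad(j\ne i).$$
The logarithm of the ratio of the moduli of two nonzero coordinates of $S^{-\tau}z$ is affine in $\tau$. Its slope is nonzero, because the exponents are distinct. So two coordinates are within a factor $e^{\lambda_1L}$ of each other for only $O(L)$ values of $\tau$. Hence there are constants $C_0,C_1$ such that, whenever $\delta\le|z|\le1$, the vector $S^{-\tau}z$ is aligned with some axis for at least half of the integers $\tau\in[0,C_0L]$.

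By averaging, we can fix one $\tau$ with the following property. There is a set $\mathcal T$ of at least $c''N$ times $t\in[n_0,N)$ for which $S^tD^{(t+\tau)}$ is aligned with probability at least $c''$. For the remaining conditional laws, put $\mathcal T=\emptyset$.

*Step 4: these scales add entropy.* For any $t\ge n_0$, conditioning on all the $V_l$ and using (5.7) gives
$$H_*([\Sigma]_{t+L}\mid[\Sigma]_t)\ge L\mathfrak g(J)-\delta_t-O(1).\tag{5.10}$$

Let $t\in\mathcal T$. Realise each $V_l$ by drawing a pair $(V_l',V_l'')$ as in Step 3 at time $t+\tau$, and choosing one member by a fair sign $\varepsilon_l$. Put $z_l=S^t(V_l'-V_l'')$.

If $k$ is large in terms of $L$, the following has probability at least $1/2$. There are an axis $i$ and a set $P$ of indices, determined by the pairs, such that each $z_l$ with $l\in P$ is aligned with axis $i$ and
$$1\le\sum_{l\in P}z_{l,i}^2\le2 .$$
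In that case, condition on all the pairs and on the signs outside $P$. Up to a constant vector,
$$\Sigma=V^\sharp+\Xi,\qquad S^tV^\sharp=\tfrac12\sum_{l\in P}\varepsilon_lz_l .$$

The lattice variables $[V^\sharp]_t$ and $[V^\sharp_{J\setminus i}]_{t+L}$ have bounded variance, and hence bounded entropy. By the Berry–Esseen theorem, the $i$-th coordinate of $S^tV^\sharp$ gives mass at most $Ce^{-\lambda_iL}$ to each interval of length $e^{-\lambda_iL}$. Under this conditioning, the chain rule and (5.7) therefore bound the entropy of $[\Sigma]_{t+L}$ given $[\Sigma]_t$ below by
$$H_*\big([\Xi_{J\setminus i}]_{t+L}\,\big|\,[\Xi]_t\big)+H_*\big([V_i^\sharp+\Xi_i]_{t+L}\,\big|\,\Xi\big)-O(1)\ \ge\ L\big(\mathfrak g(J\setminus i)+\lambda_i\big)-\delta_t-O(1).$$
If no such $P$ exists, we condition on all the $V_l$ as before. So for $t\in\mathcal T$ the bound (5.10) improves by $\vartheta L/2$.

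Sum over $t$, take expectations and use (5.3). This gives
$$H([\Sigma]_N\mid\mathcal H)\ge N\big(\mathfrak g(J)+cc''\vartheta/2-o_{L\to\infty}(1)\big)-o(n).$$
For large $L$ this contradicts (5.9). ∎

### 5.3. Proof of Theorem 5.1

Define $\kappa_*$ by $\Lambda(\kappa_*)=\Lambda(u)-\mathfrak h$. By Lemma 5.2, $\kappa_*\le\underline\kappa$ and $\kappa_*<u$. With the convention $\lambda_0^{-1}=0$, summation by parts gives
$$\sum_{i=1}^u(\lambda_i^{-1}-\lambda_{i-1}^{-1})\min(\mathfrak h,\lambda_i+\dots+\lambda_u)=u-\kappa_* .\tag{5.11}$$

*Unstable coordinates.* Fix $\epsilon>0$ and a large $L$. Let $P_J$ be the mass that the conditional law of $\xi_J$ given $\mathcal G_0$ assigns to the random set $\{z:|S^L(z-\xi_J)|\le C_2\}$. Here $C_2$ is a large constant independent of $L$. Bounded overlap and Jensen's inequality give
$$\mathbb E[-\log P_J]=\mathbb E\gamma_{J,L}+O(1).$$

For $r<1$, let $J_j=\{i\le u:\ e^{(j+1)L\lambda_i}\le1/r\}$ and
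$$\Pi_r=\prod_{j\ge0,\ J_j\neq\emptyset}P_{J_j}\circ\mathsf T^{jL}.$$
By the ergodic theorem, Proposition 5.3 and (5.11), if $L$ is large then almost surely $\Pi_r\le r^{u-\kappa_*-\epsilon}$ for all small $r$.

Write $\xi=\xi_{\{1,\dots,u\}}$ and fix $z\in\mathbb R^u$. By (5.2), if $|\xi-z|\le Cr$ then all the events
$$E_j=\big\{|\mathsf e_{J_j}(K_{(j+1)L})-S^{(j+1)L}z_{J_j}|\le C'\big\}\in\mathcal G_{(j+1)L}$$
occur. Two outcomes in $E_j$ with the same $\omega_{\le jL}$ have values of $S^L\xi_{J_j}\circ\mathsf T^{jL}$ within $C_2$ of each other. So on $E_j$,
$$\mathbb P(E_j\mid\mathcal G_{jL})\le P_{J_j}\circ\mathsf T^{jL}.$$
The product $\prod_j\mathbf 1_{E_j}/\mathbb P(E_j\mid\mathcal G_{jL})$ has conditional mean at most one given $\mathcal G_0$. Therefore
$$\mathbb P\big(|\xi-z|\le Cr,\ \Pi_r\le r^{u-\kappa_*-\epsilon}\,\big|\,\mathcal G_0\big)\le r^{u-\kappa_*-\epsilon}.\tag{5.12}$$

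*Stable coordinates.* The stable component of $\tilde x_0$ is $\mathcal G_0$-measurable. By (2.1) and Bayes' rule, its density given $\omega_{\ge0}$ and $(y_j)_{j\ge0}$ is at most
$$\Psi=C\exp\Big(C\sum_{j\ge0}(1+|y_j|)e^{-cj}\Big)<\infty .$$
Here we also use that $\ell(\cdot,y)$ has Lipschitz constant at most $C(1+|y|)$.

Let $G_r=\{\Pi_r\le r^{u-\kappa_*-\epsilon},\ \Psi\le r^{-\epsilon}\}$. Almost surely $G_r$ holds for all small $r$. Let $E$ have diameter at most $r$. In each rectangle, the condition $x_0\in E$ confines the stable and the unstable component to balls of radius $Cr$. So (5.12) gives
$$\mathbb P\big(G_r,\ x_0\in E\,\big|\,(y_j)_{j\ge0}\big)\le Cr^{p-\kappa_*-2\epsilon}.$$

Thus Lemma 3.2 applies with $\delta=0$ and $Q=\mathbb P_n^m$, for every $n\le\infty$. Taking $r=e^{-an}$ gives $(S^*_{\kappa_*})$. By Corollary 3.8,
$$\kappa\le\kappa_*\le\underline\kappa\le\kappa .$$
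With Theorems 3.6 and 3.7, this proves the first part of the theorem. Taking $n=\infty$ and dyadic $r$ gives, almost surely and for every $\epsilon>0$,
$$\sup_{r>0}\ r^{-(p-\kappa-\epsilon)}\,\pi_\infty^0(B_r(x_0))<\infty,\tag{5.13}$$
provided $\kappa+\epsilon<p$.

*Absolute continuity.* Let $s>\kappa$, and choose $\epsilon<s-\kappa$. On the torus $\mathbf P=\mathbf P'$. Given $(M,Y)$, the translation $v=x_0-Mw$ has a law $\zeta$, which is an image of $\pi^0_\infty\otimes\nu$. Averaging over $M$ as in Lemma 3.4,
$$\mathbf E\big[\delta^{-p}\zeta(B_\delta(v))\,\big|\,w,x_0,Y\big]\le C\int\frac{\pi_\infty^0\big(B_{C(|w'-w|+\delta)}(x_0)\big)}{(|w'-w|+\delta)^p}\,\nu(dw').$$
By (5.13) this is bounded uniformly in $\delta$, since $\int|w'-w|^{-\kappa-\epsilon}\nu(dw')<\infty$.

By Fatou's lemma, $\zeta$ has finite lower density at $\zeta$-almost every point. So it is absolutely continuous [19, Theorem 2.12]. The law of $(\theta,Y)$ is therefore absolutely continuous with respect to $d\theta\otimes\mathbb P_\infty^m$. That is, $\mathbb P_\infty^{\nu_\theta}\ll\mathbb P_\infty^m$ for almost every $\theta$.

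*Equivalence and merging.* For such $\theta$, the event
$$\{\liminf_n\nu_\theta(Z_n)/m(Z_n)>0\}$$
has positive $\mathbb P^m$-probability. By (2.1) it is a tail event of $(y_j)$, so its $\mathbb P^x$-probability is $0$ or $1$. By (2.2), this probability is unchanged when $x$ is translated along the stable subspace. That subspace is dense in the torus, so the event has $\mathbb P^m$-probability one. Hence $\mathbb P_\infty^{\nu_\theta}$ and $\mathbb P^m_\infty$ are equivalent.

In particular $\mathbb P_\infty^\mu\ll\mathbb P_\infty^{\nu_\theta}$. By the Blackwell–Dubins theorem [4], the two conditional laws of the future observations merge in total variation, $\mathbb P^\mu$-almost surely. We conclude as in [26]. Every limit point of $(\pi_n^\mu,\pi_n^{\nu_\theta})$ is a pair with equal observation laws. Here $\mathcal O=\mathbb T^p$, so by (3.3) the pair lies on the diagonal. ∎

## 6. Examples and Discussions

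### 6.1. Examples with compact state space

**Many unstable directions.** Let $A^{-1}$ be the companion matrix of a totally real Pisot unit of degree $p\ge3$. Such units exist in every degree. Then $A$ has $u=p-1$ real expanding eigenvalues. No two of them are opposite, since a Galois conjugation would then give the Pisot number a second conjugate outside the unit disc.

Take $h(x)=(\cos2\pi x_i,\sin2\pi x_i)_{i\le p}$, so that $I\le p/2\sigma^2$. By Theorem 5.1, the uniform law on almost every line segment is forgotten exactly when $I\le\lambda_1$. This holds for $\sigma^2\ge p/2\lambda_1$. For small $\sigma$, no prior on any smooth compact curve is forgotten.

**Irreducibility cannot be dropped.** Let $A=A_1\times A_2$ be a product of hyperbolic automorphisms of $\mathbb T^2$ with exponents $\lambda_1>\lambda_2$. Let $h=(\epsilon h_1,h_2)$, where $h_i$ is a smooth embedding of the $i$-th factor. Then $I=I_1+I_2$. Take $\sigma$ small enough that $I_2>0$.

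Suppose an $s$-regular measure is forgotten in the mean. By Lemma 3.3 and data processing, the mean relative entropy for the second factor is $o(n)$. Theorem 3.7 for that factor then gives $s\lambda_2\ge I_2$. So $\kappa\ge I_2/\lambda_2$.

As $\epsilon\to0$, we have $I_1\to0$, hence $\overline\kappa\to I_2/\lambda_2$ and $\underline\kappa\to I_2/\lambda_1$. Thus $\kappa$ approaches the upper bound of Corollary 3.8, whereas Theorem 5.1 attains the lower one.

### 6.2. Examples with non-compact state space

**Lorenz 63 model.** Consider
$$\dot x^1=10(x^2-x^1),\qquad\dot x^2=x^1(28-x^3)-x^2,\qquad\dot x^3=x^1x^2-\tfrac83x^3,$$
observed in continuous time through $h(x)=x^1$. Let $U$ be a small trapping neighbourhood of the attractor. We use the following results [25, 2, 1, 17].

- Lebesgue-almost every orbit in $U$ meets a cross-section.
- The flow has a $C^1$ strong stable foliation, which induces a contracting foliation of the section.
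- The quotient interval map has an invariant probability equivalent to Lebesgue measure. It lifts to an invariant measure $m_\Sigma$ on the section, whose suspension is the physical measure $m$.
- The measure $m$ is Bernoulli, with exponents $\lambda_1>0=\lambda_2>\lambda_3$.

To check Assumption 2.2, draw $x$ from $\mu_0$, and let $z=\phi_\tau x$ be its first visit to the section. The pair $(z,\tau)$ has an absolutely continuous law. Draw $z^*$ from the conditional measure of $m_\Sigma$ on the leaf of $z$. There is a time $\tau'=\tau'(z,z^*)$ such that $\phi_tz$ and $\phi_{t+\tau'}z^*$ approach each other exponentially.

Put $x^*=\phi_{\tau'-\tau}z^*$. The law of $(z^*,\tau'-\tau)$ is absolutely continuous with respect to the product of $m_\Sigma$ and Lebesgue measure. So the law of $x^*$ is absolutely continuous with respect to $m$.

To check Assumption 2.3, note that the output determines $x^2=x^1+\dot x^1/10$. At any time when $x^1\ne0$ it also determines $x^3=28-(\dot x^2+x^2)/x^1$, and hence the whole orbit. The output vanishes identically only on the $x^3$-axis, which is $m$-null.

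Corollary 3.8 and (2.4) now give, for every $\sigma>0$,
$$\kappa=\frac I{\lambda_1}=\frac{\text{long-run mean square filtering error of }x^1}{2\sigma^2\lambda_1}\le1 .$$
In particular, the uniform law on almost every line segment in $U$ is forgotten at every noise level, although the unstable-neutral subspace has dimension two.

**Lorenz 96 model.** Assumption 2.2 is not known for this model, so our results apply to it only conditionally.

## 7. Conclusions

Under Assumptions 2.1–2.3, whether a randomly placed regular prior is forgotten in the mean depends only on its dimension. The threshold is the codimension of the smoother. It equals $I/\lambda_1$ when there is a single positive exponent, as for Lorenz 63. It solves $\Lambda(\kappa)=I$ for the toral automorphisms of Theorem 5.1.

Three questions remain open. First, outside Theorem 5.1 we prove only time-averaged merging, and we give no rate. Second, for $\underline\kappa\le s<\kappa$, the failure that we prove occurs when the singular prior is the true one; we do not know whether the filters also fail to merge for absolutely continuous data. Third, it is natural to ask whether $\Lambda(\kappa)=I$ holds for typical nonlinear systems with several positive exponents.
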